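\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\un}{\mathfrak{u}(n)}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\itshape The Price of Small Ripple in Quantum Gate Generation\\ by $T$-Sampling Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth $T$-periodic feedback can drive the samples $X(jT)$ of a controllable, underactuated, driftless system on $\U(n)$ exponentially to a goal gate, because the state keeps travelling along a loop between the samples. This paper determines the speed that is lost when the input amplitude $\eps$ on this loop, called the ripple, is made small. For a fixed period and a fixed bound on the feedback gain, the best asymptotic rate has exact order $\eps^{Q/n^2-1}$, where $Q$ is the sub-Riemannian Hausdorff dimension. For the C--NOT model of Silveira, Pereira da Silva and Rouchon this is $\eps^{9/8}$, whereas their deterministic law has rate $O(\eps^6)$. To keep a prescribed rate, a gain of order $\log(1/\eps)$ is necessary and sufficient. At zero ripple, no smooth periodic stabilizer makes all nearby states decay like $t^{-\gamma}$ with $\gamma>1$. Every $\gamma<1$ is attained locally if the controller may have finitely many states, which are counted in the error. Without controller states, $\gamma=1-3/(2n^2)$ is attained locally when first commutators suffice for controllability. These constructions rest on an explicit cubic vector field with zero linear part whose small solutions all decay faster than $t^{-1/2}$.
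\end{abstract}

\section{Introduction}

Let the propagator of a quantum system obey
\begin{equation}\label{sys}
 \dot X(t)=\sum_{k=1}^m u_k(t)S_kX(t),\qquad X(t)\in\U(n),
\end{equation}
where the $S_k$ generate the Lie algebra $\un$ (controllability) but do not span it (underactuation). Fix $T>0$ and a goal gate $X_{goal}$.

\begin{definition}\label{def}(Ripple, gain and rate)
Let $u(X,t)$ be smooth ($C^\infty$) and $T$-periodic in $t$, and let $P:X(0)\mapsto X(T)$ be the period map of the closed loop. The law $u$ is a \emph{stabilizer} if $X_{goal}$ is a locally asymptotically stable fixed point of $P$. Its \emph{reference} is the periodic solution $\overline X(t)$ starting at $X_{goal}$, with input $\overline u(t)=u(\overline X(t),t)$. Its \emph{ripple} is $\max_t|\overline u(t)|$, its \emph{gain} is $\sup_{X,t}\|\partial u/\partial X\|$, and its \emph{rate} is the number $\lambda$ such that $DP(X_{goal})$ has spectral radius $e^{-\lambda T}$.
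\end{definition}

Zero ripple means stabilization in the usual sense. This is impossible with continuous time-invariant feedback \cite{Bro}. It is possible with smooth periodic feedback \cite{Cor,Pom}, but not exponentially. Silveira, Pereira da Silva and Rouchon \cite{SPR} recovered exponential convergence by asking only that the samples $X(jT)$ converge, and they called this $T$-sampling stabilization. Their closed loop never comes to rest: the inputs stay on, and the state leaves the goal between samples. It is natural to ask how far this oscillation can be reduced.

This paper gives sharp answers. With bounded gain and ripple $\eps$, the best rate has order $\eps^\nu$, where $\nu$ is the \emph{average} number of commutators needed to produce a direction of $\un$. The deterministic law of \cite{SPR} has an exponent at least twice the \emph{largest} such number. The optimal order is reached with the sinusoidal references of \cite{SPR}, and with convergence from any given compact subset of the domain obtained there. Moreover, a rate independent of $\eps$ costs a gain of order $\log(1/\eps)$ only.

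At zero ripple the decay is at best polynomial. The best decay known to the author for smooth periodic stabilizers of nonholonomic systems is $t^{-1/2}$, that of $\dot z=-z^3$ (see \cite{MM93} for rate computations). It cannot be improved on a one-dimensional centre manifold, since a quadratic term destroys stability. It is shown here that $t^{-1/2}$ is not a barrier: one qubit on $\U(2)$ already admits $t^{-5/8}$. When controller states are allowed, the supremum of the achievable exponents is exactly $1$ for every system \eqref{sys}, however long the brackets it needs.

The later development of \cite{SPR} updates the reference iteratively (see \cite{PR} and its references) and does not address these questions. Exponential or faster convergence without ripple has been obtained by giving up smoothness at the goal or by sampling the state \cite{MM97,MS99,Zuy,GHZ}. The transverse function method \cite{MS03} also trades a small residual error for exponential convergence, with gains that grow as this error shrinks. Lower bounds on the size of time-invariant stabilizing feedbacks appear in \cite{CJ}. The author knows of no earlier sharp relation between ripple, gain and rate. Borrowed tools are credited where they are used.

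Sections~\ref{sLin} and~\ref{sField} introduce the error dynamics and the cubic vector field. Section~\ref{sApp} treats two quantum models, and Section~\ref{sMain} states the results. They are proved in Sections~\ref{sLimit}--\ref{sZero}, except for the analysis of the vector field, which occupies the appendices. Section~\ref{sConc} lists what remains open.

\section{$T$-Sampling Stabilization with Small Ripple}

By right-invariance one may take $X_{goal}=I$. Put $d=n^2$, and give $\un$ and $\U(n)$ the Frobenius metric. Adjoints of real linear maps are denoted by $\top$. Define
\[
 \g_0=\{0\},\qquad \g_1=\mathrm{span}\{S_1,\dots,S_m\},\qquad \g_{\ell+1}=\g_\ell+[\g_1,\g_\ell]\quad(\ell\ge1).
\]
The \emph{step} $r\ge2$ is the least integer with $\g_r=\un$. The number $Q=\sum_\ell \ell\dim(\g_\ell/\g_{\ell-1})$ is the Hausdorff dimension of the associated sub-Riemannian metric \cite{Mit}. Set
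\[
 \nu=\frac Qd-1=\frac1d\sum_{\ell=1}^{r-1}\mathrm{codim}\,\g_\ell\ \in(0,r-1).
\]
Let $\Pi_\ell$ be the orthogonal projection onto $\g_\ell\cap\g_{\ell-1}^\perp$. The map $\Delta_\eps=\sum_{\ell=1}^r\eps^{\ell-1}\Pi_\ell$ has determinant $\eps^{\nu d}$. The letters $c,C$ denote positive constants that may change from line to line and may depend on the system and on $T$.

\subsection{The Tracking Error}\label{sLin}

Given a $T$-periodic reference with $\overline X(0)=I$, put, as in \cite{SPR}, $\widetilde X=\overline X^\dag X$, $\widetilde u=u-\overline u$ and $\widetilde S_k=\overline X^\dag S_k\overline X$. Then
\[
 \dot{\widetilde X}=(B(t)\widetilde u)\widetilde X,\qquad B(t)\widetilde u\triangleq\sum_k\widetilde u_k\widetilde S_k(t).
\]
The norm $b=\|B(t)\|$ depends only on the $S_k$. The closed loop has the linearization
\begin{equation}\label{lin}
 \dot\xi=B(t)K(t)\xi,\qquad \xi\in\un,
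\end{equation}
where $\|K(t)\|$ is at most the gain. If $\Phi(t)$ is the fundamental matrix of \eqref{lin}, then the monodromy $\Phi(T)$ equals $DP(I)$.

Let $\mathcal W=\{X\in\U(n):\det(X+I)\ne0\}$ and $Z(X)=X(X-I)(X+I)^{-3}\in\un$. The deterministic law of \cite{SPR}, defined for $\widetilde X\in\mathcal W$, is
\begin{equation}\label{spr}
 \overline u_k(t)=\sum_{\ell=1}^Ma_{k,\ell}\sin(2\pi\ell t/T),\qquad
 \widetilde u_k=f_k\Tr\big(Z(\widetilde X)\widetilde S_k(t)\big),\quad f_k>0.
\end{equation}
It is shown there that $\mathcal V=\|(\widetilde X-I)(\widetilde X+I)^{-1}\|^2$ has compact sublevel sets in $\mathcal W$, and that $\dot{\mathcal V}=-4\sum_k\widetilde u_k^2/f_k$.

Call a periodic reference, sinusoidal or not, \emph{spanning} if the $\widetilde S_k(t)$, for all $k$ and $t$, span $\un$. For such a reference the feedback $\widetilde u$ in \eqref{spr} gives $\widetilde X(t)\to I$ on $\mathcal W$. This is the LaSalle argument of \cite{SPR}: a solution along which $\dot{\mathcal V}=0$ is constant, with $Z(\widetilde X)$ orthogonal to every $\widetilde S_k(t)$, and so it equals $I$.

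\subsection{A Fast Nonhyperbolic Equilibrium}\label{sField}

Fix integers $q\ge2$, $p\ge1$ and $d'\ge0$. Let $J$ be the shift $Jy=(y_2,\dots,y_q,0)$ on $\RR^q$, and let $e_q$ be the last basis vector. On $\RR^p$, and likewise on $(\RR^{d'})^p$, define a Euclidean norm by
\begin{equation}\label{star}
 \|\zeta\|_*^2=\int_0^\infty e^{-s}|\pi_\zeta(s)|^2ds,\qquad
 \pi_\zeta(s)=\sum_{i=1}^p\zeta_i\frac{(-s)^{i-1}}{(i-1)!}.
\end{equation}
Let $\alpha\in\RR^p$ satisfy $\langle\alpha,\zeta\rangle_*=\zeta_1$ for all $\zeta\in\RR^p$. The period map of each ripple-free law below will be a flow map of
\begin{equation}\label{fast}
\begin{aligned}
 \dot x&=w^2+|\eta_1|^2-y_2x,\\
 \dot w&=|y|^2-xw-y_2w,\\
 \dot y&=xJy-(w+y_2)y+x^3e_q,\\
 \dot\eta_i&=\eta_{i+1}-\alpha_ix^i\eta_1,\qquad i=1,\dots,p,\quad\eta_{p+1}=0.
\end{aligned}
\end{equation}
Here $x,w\in\RR$, $y\in\RR^q$, $\eta_i\in\RR^{d'}$, and $Y=(x,w,y,\eta)$ is the whole state. If $d'=0$, then $\eta$ is absent, and \eqref{fast} is a cubic vector field on $\RR^{q+2}$ with zero linear part. If $d'>0$, the purpose of $\eta$ is that $\dot\eta_p$ vanishes to order $p+1$. The equations for $\eta$ and the norm \eqref{star} come from high-gain observers with a dynamic gain \cite{GHO,PJ}.

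The idea is as follows. For small $x$ of either sign, the leading terms of $\dot w$ and $\dot y$ cancel when $w=x\mu^2$ and $y_i=|x|\mu^{2i-1}$, where $\mu=|x|^{1/(2q+1)}$. The damping coefficient $y_2$ is then $|x|^{1+3/(2q+1)}$. In this way smooth dynamics produce a nonsmooth function of $x$.

\subsection{Application to Quantum Control}\label{sApp}

Write $ab$ for $-\iota\,\sigma_a\otimes\sigma_b$, where $\iota$ is the imaginary unit, $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices and $\sigma_0=I_2$. The C--NOT model of \cite{SPR} has
\begin{align*}
 \g_1&=\mathrm{span}\{00,\ x0,\ y0,\ 0x,\ 0y,\ xx+yy+zz\},\\
 \g_2&=\g_1+\mathrm{span}\{z0,\ 0z,\ yz-zy,\ zx-xz\},\\
 \g_3&=\g_2+\mathrm{span}\{xx,\ yy,\ xy,\ yx\},\qquad \g_4=\mathfrak u(4).
\end{align*}
Hence $r=4$ and $\nu=(10+6+2)/16=9/8$. With bounded gain, the law \eqref{spr} has rate $O(\eps^6)$, while the best rate has order $\eps^{9/8}$.

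One qubit on $\U(2)$ with Hamiltonians $\sigma_x,\sigma_y,I_2$ has $r=2$ and $\nu=1/4$. The two rates are then $O(\eps^2)$ and of order $\eps^{1/4}$, and a ripple-free law achieves the decay $t^{-5/8}$.

\subsection{Main Results}\label{sMain}

System \eqref{sys} is controllable and underactuated throughout, and $T$ is fixed.

\begin{theorem}\label{tRate}(Optimal Rate)
\begin{enumerate}
\item Every stabilizer with ripple at most $\eps\in(0,1]$ and gain at most $L$ satisfies
\begin{equation}\label{limit}
 1-e^{-\lambda T}\le C\,(e^{bLT}-1)\,\eps^\nu,
\end{equation}
where $C$ depends only on the system and on $T$.
\item For each $L>0$ there are $c,\eps_0>0$ with the following property. For every $\eps\in(0,\eps_0]$ and every compact $\mathcal K\subset\mathcal W$, some stabilizer has ripple at most $\eps$, gain at most $L$ and rate at least $c\eps^\nu$, and gives $X(jT)\to I$ whenever $X(0)\in\mathcal K$. Its reference input has the form \eqref{spr}, with $M$ independent of $\eps$.
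\end{enumerate}
\end{theorem}

\begin{theorem}\label{tGain}(Optimal Gain)
Fix $\lambda>0$. There are $c,C>0$ such that the following holds for all small $\eps>0$. Every stabilizer with ripple at most $\eps$ and rate at least $\lambda$ has gain at least $c\log(1/\eps)$. For every compact $\mathcal K\subset\mathcal W$, some such stabilizer has gain at most $C\log(1/\eps)$ and gives $X(jT)\to I$ whenever $X(0)\in\mathcal K$.
\end{theorem}

The Lyapunov law is far from both optima, whatever its harmonics.

\begin{proposition}\label{pLyap}
If the law \eqref{spr} has ripple at most $\eps\in(0,1]$, then its rate satisfies $1-e^{-\lambda T}\le C(\max_kf_k)\,\eps^{2r-2}$, where $C$ depends only on the system and on $T$.
\end{proposition}

Consider now $\eps=0$. A \emph{ripple-free stabilizer with $N\ge0$ controller states} consists of smooth $T$-periodic laws $u=u(X,v,t)$ and $\dot v=F(X,v,t)$, $v\in\RR^N$, which vanish at $(I,0)$ and make this equilibrium locally asymptotically stable. Its error is $\mathcal E(t)=\|X(t)-I\|+|v(t)|$. It \emph{achieves the exponent} $\gamma$ if $\mathcal E(t)\le C(1+t)^{-\gamma}$ for all solutions with $\mathcal E(0)$ small enough.

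\begin{theorem}\label{tZero}(Ripple-Free Stabilization)
\begin{enumerate}
\item Every ripple-free stabilizer has solutions with $\mathcal E(0)$ arbitrarily small and $\int_0^\infty\mathcal E\,dt=\infty$. Thus no exponent $\gamma>1$ is achieved.
\item Every $\gamma<1$ is achieved by a ripple-free stabilizer with finitely many controller states.
\item If $r=2$, then $\gamma=1-3/(2n^2)$ is achieved with no controller state.
\end{enumerate}
\end{theorem}

Parts 2 and 3 depend on the next result, which is proved in Appendix~\ref{aFast}.

\begin{theorem}\label{tFast}
The origin of \eqref{fast} is locally asymptotically stable, and all solutions with $|Y(0)|$ small enough satisfy $|Y(t)|\le C(1+t)^{-(2q+1)/(2q+4)}$.
\end{theorem}

\subsection{Proof of the Speed Limits}\label{sLimit}

Put $A(t)=\sum_k\overline u_k(t)S_k$. Iterating $\frac d{dt}(\overline X^\dag S\overline X)=-\overline X^\dag[A,S]\overline X$ gives
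\begin{equation}\label{dyson}
 \widetilde S_k(t)=\sum_{j\ge0}(-1)^j\int_{0<t_1<\dots<t_j<t}\ad_{A(t_1)}\cdots\ad_{A(t_j)}S_k\,dt_1\cdots dt_j .
\end{equation}
If $|\overline u|\le\eps\le1$ and $t\le T$, the term of index $j$ lies in $\g_{j+1}$ and has norm at most $\|S_k\|(C\eps)^j/j!$. On $\g_{j+1}$ the map $\Delta_\eps^{-1}$ has norm at most $\eps^{-j}$. Therefore
\begin{equation}\label{graded}
 \|\Delta_\eps^{-1}B(t)\|\le C,\qquad t\in[0,T].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{tRate}, part 1]
One has $\|\Phi(t)\|\le e^{bLt}$ and
\begin{equation}\label{factor}
 \Phi(T)-\Id=\Delta_\eps\int_0^T\Delta_\eps^{-1}B(t)K(t)\Phi(t)\,dt.
\end{equation}
By \eqref{graded}, the integral has norm at most $C(e^{bLT}-1)$. Hence $|\det(\Phi(T)-\Id)|^{1/d}\le C(e^{bLT}-1)\eps^\nu$. Some eigenvalue of $\Phi(T)$ lies within this distance of $1$, which proves \eqref{limit}.
\end{proof}

Solving \eqref{limit} for $L$ gives the lower bound in Theorem~\ref{tGain}.

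\begin{proof}[Proof of Proposition~\ref{pLyap}]
Here \eqref{lin} reads $\dot\xi=-\Gamma^\top\Gamma\xi$, with $(\Gamma(t)\xi)_k=\sqrt{f_k/8}\,\langle\widetilde S_k(t),\xi\rangle$. The generator is symmetric, and $\Gamma(T-t)=\Gamma(t)$ because $\overline X(T-t)=\overline X(t)$. So $\Phi(T)$ is symmetric. Let $\xi(0)=\xi_0$ be a unit vector orthogonal to $\g_{r-1}$. From
\[
 0\le\tfrac12\|\xi(T)-\xi_0\|^2=\int_0^T\langle\Gamma\xi_0-\Gamma\xi,\Gamma\xi\rangle\,dt
\]
one gets $\|\Gamma\xi\|_{L^2}\le\|\Gamma\xi_0\|_{L^2}$. With \eqref{graded}, this yields
\begin{equation}\label{rayleigh}
 \langle\xi_0,\Phi(T)\xi_0\rangle=1-\int_0^T\langle\Gamma\xi_0,\Gamma\xi\rangle\,dt
 \ge1-\|\Gamma\xi_0\|_{L^2}^2\ge1-C(\max_kf_k)\eps^{2r-2}.
\end{equation}
By symmetry, the spectral radius is at least the left side.
\end{proof}

\begin{remark}\label{rStoch}
Suppose that the law is redrawn at each period, independently and with the same distribution, as in the stochastic method of \cite{SPR}. Assume that every draw has a reference returning to $I$ and obeys the same bounds on ripple and gain. Then \eqref{factor} and \eqref{rayleigh} can be averaged, and $\mathbb E\|\Phi_j(T)\cdots\Phi_1(T)\|\ge\|(\mathbb E\Phi_1(T))^j\|$. Both speed limits therefore hold for the decay of the linearized error in the mean.
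\end{remark}

\subsection{Proof of Sharpness}\label{sSharp}

The first lemma is a small-amplitude version of the genericity theorem of \cite{SPR}.

\begin{lemma}\label{lRef}
Let $\overline u=\eps\widehat u$, where $\widehat u$ is a sum of sines as in \eqref{spr}. As $\eps\to0$, $\Delta_\eps^{-1}\widetilde S_k(t)$ tends to a limit $\widehat S_k(t)$ uniformly on $[0,T]$. For $M$ large enough and almost all amplitudes, the $\widehat S_k(t)$ span $\un$.
\end{lemma}

\begin{proof}
The limit exists for any integrable $\widehat u$. It is obtained by writing \eqref{dyson} for $\widehat u$, applying $\Pi_{j+1}$ to the term of index $j$, and summing over $j<r$. It is thus polynomial in $\widehat u$, and continuous for the $L^1$ norm.

Let $j<r$, and let $\widehat u$ activate the inputs $k_1,\dots,k_j$ in turn, with integrals $s_1,\dots,s_j$. At the end of this excursion,
\[
 \widetilde S_k=\exp(-\eps s_1\ad_{S_{k_1}})\cdots\exp(-\eps s_j\ad_{S_{k_j}})S_k.
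\]
The corresponding $\widehat S_k$ is a polynomial in $s$, in which $s_1\cdots s_j$ has the coefficient $\pm\Pi_{j+1}\ad_{S_{k_1}}\cdots\ad_{S_{k_j}}S_k$. As $j$ and the indices vary, these coefficients span $\un$. The values of a polynomial span the same space as its coefficients, so finitely many excursions already give values that span $\un$.

Perform these excursions successively within $[0,T/2]$, retracing each before starting the next. Approximate the resulting input in $L^1(0,T/2)$ by a sum of the $\sin(2\pi\ell t/T)$, which preserves the spanning property. For large $M$, the determinant of $\sum_k\int_0^T\widehat S_k\widehat S_k^\top dt$ is therefore a nonzero polynomial in the amplitudes.
\end{proof}

The second lemma is a real form of a theorem of Horn \cite{Horn}, known as the geometric mean decomposition \cite{JHL}.

\begin{lemma}\label{lHorn}
For every invertible real $d\times d$ matrix $\Gamma$, there is an orthogonal $O$ such that all eigenvalues of $\Gamma O$ equal $\sigma=|\det\Gamma|^{1/d}$.
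\end{lemma}

\begin{proof}
Since $\sigma$ lies between the extreme singular values, some unit vector $e$ has $|\Gamma e|=\sigma$. In orthonormal bases beginning with $e$ and with $\Gamma e/\sigma$, the matrix is block triangular, with corner $\sigma$ and a remaining block of determinant $\pm\sigma^{d-1}$. By induction $\Gamma=O_1RO_2^\top$, with $O_1,O_2$ orthogonal and $R$ triangular with constant diagonal $\sigma$. Take $O=O_2O_1^\top$.
\end{proof}

The third lemma reduces both constructions to the linear equation \eqref{lin}.

\begin{lemma}\label{lGlue}
Fix a smooth spanning reference. Let $K_\kappa(t)$ be smooth in $(\kappa,t)\in[0,1]\times\RR$ and $T$-periodic, with $K_0=0$ and $\|K_\kappa(t)\|\le L/2$. Assume that its monodromy is $\Id-\kappa\Lambda$, where all eigenvalues of $\Lambda$ lie in $(0,1)$. Then for every compact $\mathcal K\subset\mathcal W$ there is a stabilizer with this reference, with gain at most $L$ and $DP(I)=\Id-\Lambda$, such that $X(jT)\to I$ whenever $X(0)\in\mathcal K$.
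\end{lemma}

\begin{proof}
Constants in this proof may depend on all the data. Choose a sublevel set of $\mathcal V$ containing $\mathcal K$ and a neighbourhood of $I$. Let $\chi:\U(n)\to\un$ be smooth and equal to $8Z$ on this set. Note that $D\chi(I)=\Id$.

(a) Let $K'=\partial_\kappa K_\kappa|_{\kappa=0}$ and $G_0=\int_0^TBB^\top dt>0$. As $K$ runs along the broken line with vertices $K'$, $-B^\top G_0^{-1}$, $-B^\top$, the matrix $\int_0^TBK\,dt$ runs along the one with vertices $-\Lambda$, $-\Id$, $-G_0$. Its eigenvalues stay negative. The monodromy of $fK+O(f^2)$ is $\Id+f\int_0^TBK\,dt+O(f^2)$, so it has spectral radius less than $1$ for small $f>0$, uniformly along the line.

Now follow $K_\kappa$ from $\kappa=1$ to $\kappa=f$, then the segment from $K_f$ to $fK'$, then $f$ times the broken line. After reparametrization this is a smooth path $K^s$, $s\in[0,1]$, from $K^0=K_1$ to $K^1=-fB^\top$, along which \eqref{lin} is exponentially stable. Take $f$ so small that also $\|K^s\|\le L/2$ and $fb\sup\|D\chi\|\le L$.

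(b) Let $h:\RR\to[0,1]$ be smooth, with $h=0$ on $(-\infty,-2]$ and $h=1$ on $[-1,\infty)$. For $\delta>0$ define the smooth law
\[
 u=\overline u(t)+K^s(t)\chi(\widetilde X),\qquad s=h\big(\delta\log\|\widetilde X-I\|\big).
\]
Outside the ball $\|\widetilde X-I\|\le e^{-1/\delta}$ one has $s=1$, and the gain is at most $L$. Inside it, the gain is at most $L/2+o(1)$ as $\delta\to0$. Near $I$ one has $s=0$, so $DP(I)=\Id-\Lambda$.

(c) Convergence follows from the usual argument for slowly varying systems. In the coordinate $\xi=\chi(\widetilde X)$ near $I$, one has $\dot\xi=BK^s\xi+O(\|\xi\|^2)$ and $|\dot s|\le C\delta$, with constants independent of $\delta$. Let $\Phi_s(t',t)$ be the transition matrix for frozen $s$, and put $W=\int_t^\infty\|\Phi_s(t',t)\xi\|^2dt'$. This quadratic form is smooth in $(s,t)$ and comparable to $\|\xi\|^2$. Along the closed loop,
\[
 \dot W\le-(1-C\delta-C\|\xi\|)\|\xi\|^2.
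\]
So there is $\varrho>0$, independent of small $\delta$, such that $\widetilde X(t)\to I$ once $\|\widetilde X-I\|\le\varrho$ at some time. Take $e^{-1/\delta}<\varrho$. A solution from $\mathcal K$ obeys the feedback in \eqref{spr}, with $f_k=8f$, until it enters the ball of radius $\varrho$. By Section~\ref{sLin} it does enter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tRate}, part 2]
Take $\overline u=\eps\widehat u$ from Lemma~\ref{lRef}, with $|\widehat u|\le1$. Let $\varpi$ be smooth, positive on $(0,T)$ and flat at $0$ and $T$. Put $G(t)=\int_0^t\varpi BB^\top dt'$ and $G=G(T)$. By Lemma~\ref{lRef}, $\Delta_\eps^{-1}G\Delta_\eps^{-1}$ has a positive definite limit. Hence, for small $\eps$, the reference is spanning and
\[
 \sigma\triangleq(\det G)^{1/(2d)}\ge c\eps^\nu .
\]
Moreover $B^\top G^{-1}B=(\Delta_\eps^{-1}B)^\top(\Delta_\eps^{-1}G\Delta_\eps^{-1})^{-1}(\Delta_\eps^{-1}B)$ is bounded independently of $\eps$. The same then holds for $B^\top G^{-1/2}$ and $G(t)G^{-1/2}$.

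Apply Lemma~\ref{lHorn} to $G^{1/2}$. For a constant $\theta>0$, define on $[0,T]$
\[
 \Phi_\kappa(t)=\Id-\kappa\theta\,G(t)G^{-1/2}O,\qquad
 K_\kappa(t)=-\kappa\theta\,\varpi(t)B(t)^\top G^{-1/2}O\,\Phi_\kappa(t)^{-1}.
\]
If $\theta$ is small, independently of $\eps$, then $\Phi_\kappa$ is invertible, $\|K_\kappa\|\le L/2$ and $\theta\sigma<1$. The periodic extension of $K_\kappa$ is smooth, and $\dot\Phi_\kappa=BK_\kappa\Phi_\kappa$. So Lemma~\ref{lGlue} applies with $\Lambda=\theta G^{1/2}O$, whose only eigenvalue is $\theta\sigma$. The resulting rate is $-T^{-1}\log(1-\theta\sigma)\ge c\eps^\nu$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{tGain}]
By Lemma~\ref{lRef}, choose $0<t_1\le\dots\le t_d<T$ and indices $k_i$ such that the $\widehat S_{k_i}(t_i)$ form a basis. For small $\eps$ the vectors $b_i=\widetilde S_{k_i}(t_i)$ also form a basis, and the dual basis satisfies $\|b_i^*\|\le C\eps^{1-r}$. Reparametrize the reference smoothly, independently of $\eps$, so that it pauses at the points $\overline X(t_i)$ during $d$ disjoint intervals. This multiplies the ripple by a constant, which is absorbed by rescaling $\widehat u$.

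Put $a=1-\kappa(1-e^{-\lambda T})$ and $R=1+\kappa\eps^{1-r}$. During pause $i$, use only the input $k_i$, and write $\xi=sb_i+\xi^\perp$ with $\xi^\perp\perp b_i$. In the linearized system $\xi^\perp$ is constant and $\dot s=\widetilde u_{k_i}$. Perform in turn the operations
\[
 s\mapsto s/R,\qquad s\mapsto s-\frac{1-a}{aR}\langle b_i^*,\xi^\perp\rangle,\qquad s\mapsto aRs .
\]
Each is produced by a linear feedback multiplied by a fixed bump function of time. The first and the third need a gain $O(\log(1/\eps))$. The second needs a bounded gain, because $(1-a)\|b_i^*\|\le C\kappa\eps^{1-r}\le CR$. The three feedbacks are smooth in $\kappa$ and vanish at $\kappa=0$. Set $K_\kappa=0$ outside the pauses.

The composition of the three operations is $\xi\mapsto\xi-(1-a)\langle b_i^*,\xi\rangle b_i$. It multiplies $b_i$ by $a$ and fixes the other basis vectors. The monodromy is therefore $a\,\Id$, and Lemma~\ref{lGlue} applies with $\Lambda=(1-e^{-\lambda T})\Id$.
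\end{proof}

\subsection{Proof of the Ripple-Free Result}\label{sZero}

Near $(I,0)$ use the coordinates $Y=(z,v)$, where $X=\exp z$.

\begin{proof}[Proof of Theorem~\ref{tZero}, part 1]
Let $P$ be the period map of the whole closed loop. In the linearized system $\dot z\in\g_1\ne\un$, so $1$ is an eigenvalue of $DP(0)$. By the centre manifold theorem \cite{Carr}, $P$ has a locally invariant $C^2$ manifold tangent at $0$ to the generalized eigenspace of the eigenvalues of modulus one. Its dimension is positive. By stability, the orbits from a small ball $\mathcal N$ of this manifold remain on the manifold.

The Jacobian determinant of the restriction of $P$ is $C^1$ and has modulus $1$ at the origin. That of $P^j$ at $Y\in\mathcal N$ thus has modulus at least $\exp(-C\sum_{i\ge0}|P^i(Y)|)$. Suppose that this series converges for all $Y\in\mathcal N$. Then it is bounded on a subset of positive volume. As $P^j$ is injective, the volume of $P^j(\mathcal N)$ stays bounded below. But asymptotic stability makes $P^j(\mathcal N)$ shrink to the origin, a contradiction. Finally, $\mathcal E(t)\ge c|Y(jT)|$ on $[jT,(j+1)T]$ by Gronwall's inequality.
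\end{proof}

The next lemma uses the classical commutators of flows. Realization of diffeomorphisms by feedback is treated in general in \cite{AC}; here the feedback must also vanish at the goal.

\begin{lemma}\label{lReal}
Let $P_\kappa$ be the time-$\kappa$ map of a smooth vector field in $Y=(z,v)$ that vanishes at $0$ and whose $z$-component is $O(|Y|^r)$. For small $\kappa>0$, there are smooth $T$-periodic laws $u,F$, vanishing at $(I,0)$, whose period map equals $P_\kappa$ near $0$.
\end{lemma}

\begin{proof}
(a) One first shows that, for small $s\in\RR^r$ and $\Omega\in\un$, there is a finite factorization
\begin{equation}\label{word}
 \exp(s_1\cdots s_r\,\Omega)=\prod_j\exp\big(c_j(s,\Omega)S_{k_j}\big),\qquad c_j\text{ smooth},\quad c_j(0,\Omega)=0 .
\end{equation}
Choose a basis $E_1,\dots,E_d$ of $\un$ made of iterated brackets of at most $r$ of the $S_k$. Suppose that $E_i$ involves $S_{k_1},\dots,S_{k_\ell}$. The corresponding group commutator of $\exp(t_1S_{k_1}),\dots,\exp(t_\ell S_{k_\ell})$ equals $I$ whenever some $t_j$ is zero. Its logarithm is thus $t_1\cdots t_\ell$ times a smooth function, whose value at $0$ is $E_i$. Substitute $t_1=\omega_is_1s_{\ell+1}\cdots s_r$ and $t_j=s_j$ for $2\le j\le\ell$, and multiply over $i$. The product has logarithm $s_1\cdots s_r\,\Theta(s,\omega)$, with $\Theta$ smooth and $\Theta(0,\omega)=\sum_i\omega_iE_i$. Solving $\Theta(s,\omega)=\Omega$ by the implicit function theorem gives \eqref{word}.

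(b) Write $P_\kappa(Y)=(z_\kappa,v_\kappa)$, and let $Y^\beta$ range over the monomials of degree $r$. Since $z_\kappa-z=O(|Y|^r)$, Taylor's formula gives $\log(e^{z_\kappa}e^{-z})=\sum_\beta Y^\beta W_\beta(Y,\kappa)$, with $W_\beta$ smooth and $W_\beta(Y,0)=0$. The function $\log(e^{A+tW}e^{-A})$ is $t$ times a smooth function that vanishes for $W=0$. Adding the terms one at a time, one obtains
\[
 e^{z_\kappa}e^{-z}=\prod_\beta\exp\big(Y^\beta\Omega_\beta(Y,\kappa)\big),\qquad\Omega_\beta\text{ smooth},\quad\Omega_\beta(Y,0)=0.
\]
Fix a small $\theta>0$. Apply \eqref{word} to each factor, with $s_1,\dots,s_r$ equal to $\theta$ times the $r$ coordinates in $Y^\beta$, and with $\Omega=\theta^{-r}\Omega_\beta$. This is allowed when $\kappa$ is small in terms of $\theta$. It expresses $e^{z_\kappa}e^{-z}$ as a product of a fixed number of factors $\exp(\widetilde c_j(Y)S_{k_j})$, where $\widetilde c_j(0)=0$ and $D\widetilde c_j(0)=O(\theta)$.

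(c) Given $Y(0)$, generate these factors one after another with bump inputs supported in $(0,T)$. Meanwhile move $v$ to $v_\kappa$ along a segment, again with a bump velocity. Then $Y(T)=P_\kappa(Y(0))$. For each $t\in[0,T]$, the map $Y(0)\mapsto Y(t)$ fixes $0$ and has derivative $\Id+O(\theta+\kappa)$ there. So $Y(0)$ is locally a smooth function of $(Y(t),t)$, and the inputs can be written as smooth feedbacks. They vanish at $Y=0$ and for $t$ near $0$ and $T$. Extend them periodically, and cut them off away from $Y=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tZero}, parts 2 and 3]
For part 2, take \eqref{fast} with $d'=d$, $p=r-1$ and $(2q+1)/(2q+4)\ge\gamma$. Identify $z$ with $\eta_p$, and let $v$ collect the other variables. Then $\dot z=-\alpha_px^{r-1}\eta_1=O(|Y|^r)$.

For part 3, note that $n\ge2$. Take $d'=0$ and $q=n^2-2$, and identify $z$ with $(x,w,y)$. Then $\dot z=O(|z|^2)$ and $(2q+1)/(2q+4)=1-3/(2n^2)$.

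In both cases Lemma~\ref{lReal} and Theorem~\ref{tFast} give stability and the required decay at the times $jT$. Between these times, $\mathcal E(t)\le C|Y(jT)|$.
\end{proof}

\section{Concluding Remarks}\label{sConc}

For small ripple and bounded gain, the speed of $T$-sampling stabilization is limited by a determinant. This is why the average bracket length governs the optimum. The optimal law shares the available contraction equally among all directions, at the cost of a monodromy that is not normal. Theorems~\ref{tRate} and~\ref{tGain} concern the asymptotic rate, and no bound on transients that is uniform in $\eps$ is claimed. Remark~\ref{rStoch} concerns the mean error; almost sure rates of stochastic laws are not determined here.

The ripple-free laws are local. With controller states, the barrier in Theorem~\ref{tZero} applies to the whole state and not to the gate error alone. It remains open whether $\gamma=1$ itself is achieved. The best exponent without controller states is also open; for $r=2$ it lies in $[1-3/(2n^2),1]$.

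\appendix

\section{Two Homogeneous Functions}\label{aHom}

Apart from the notation of Section~\ref{sField}, letters are reused in the appendices. For $\xi\in\RR^q$ and $\mu\ge0$, let
\[
 f(\xi,\mu)=J\xi-\xi_1^2\xi+\mu^{2q+1}e_q .
\]
Give $\xi_i$ the weight $2i-1$ and $\mu$ the weight $1$. Then $f$ is a homogeneous vector field of degree $2$. Two published facts about continuous weighted homogeneous vector fields are used. An attractive origin is asymptotically stable \cite{BB}. In that case there is a positive definite homogeneous function, smooth away from the origin, whose derivative along the field is negative there \cite{Ros}.

\begin{lemma}\label{lHom}
There are functions $V(\xi)$ and $H(\xi,\mu)$, homogeneous of degree $1$ and smooth away from their origins, such that $V$ is positive definite and, with $R=\max(\mu,V(\xi))>0$,
\[
 \nabla V\cdot f\le-cV^3\quad\text{if }V\ge\mu,\qquad\qquad\nabla_\xi H\cdot f\le\xi_2-cR^3 .
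\]
\end{lemma}

\begin{proof}
The solutions of $\xi'=f(\xi,0)$ are
\[
 \xi(\tau)=\Big(1+2\int_0^\tau\pi^2\Big)^{-1/2}e^{\tau J}\xi(0),\qquad\pi(\tau)=(e^{\tau J}\xi(0))_1 .
\]
The other components of $e^{\tau J}\xi(0)$ are derivatives of the polynomial $\pi$, so $\xi(\tau)\to0$. The facts above give, after taking a power, a function $V$ of degree $1$ with $\nabla V\cdot f(\xi,0)\le-2cV^3$. The forcing adds at most $C\mu^{2q+1}V^{2-2q}$, which is at most $cV^3$ when $V/\mu$ is large. Dividing $V$ by a large constant gives the first inequality.

Now let $\mu=1$. The flow is forward complete, and the compact set $\{V\le3\}$ is positively invariant. On this set $\xi_1^2\le C_0$. Put $\xi_{q+1}=1$. If $\xi_{i+1}\ge c_0>0$ from some time on, then $\xi_i'\ge c_0/2$ whenever $\xi_i\le c_0/(2C_0)$. Hence $\xi_i\ge c_0/(2C_0)$ after a further bounded time. By descending induction, $\xi_2$ exceeds a positive constant after a bounded time. For large $\tau_0$, its average over $[0,\tau_0]$ is then at least some $c>0$, for all solutions starting in $\{V\le3\}$. Define
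\[
 H_0(\xi(0))=-\int_0^{\tau_0}(1-\tau/\tau_0)\,\xi_2(\tau)\,d\tau .
\]
Integration by parts shows that $\nabla H_0\cdot f$ equals $\xi_2$ minus this average. It is thus at most $\xi_2-c$ on $\{V\le3\}$.

Multiply $H_0$ by a compactly supported cutoff equal to $1$ near $\{V\le3\}$. Add $C_1h(V)$, where $h$ is smooth and nondecreasing, $h=0$ on $[0,1]$, and $h(V)=V$ for $V\ge3$. Call the result $H_1$. The derivative of $h(V)$ along $f$ is nonpositive everywhere, and at most $-cV^3$ for $V\ge3$. Since $|\xi_2|\le CV^3$, a large $C_1$ gives $\nabla H_1\cdot f\le\xi_2-c\max(1,V)^3$ on $\RR^q$.

Finally put $H(\xi,\mu)=\mu H_1(\xi_1/\mu,\xi_2/\mu^3,\dots,\xi_q/\mu^{2q-1})$. This equals $C_1V(\xi)$ when $\mu/V(\xi)$ is small, so it extends smoothly to $\mu=0$, $\xi\ne0$. The second inequality follows by homogeneity.
\end{proof}

\section{Proof of Theorem~\ref{tFast}}\label{aFast}

Call \eqref{fast} without the term $x^3e_q$ the \emph{truncated system}. For real $s\ne0$, let $\delta_s$ multiply $x,w,y$ by $s$ and $\eta_i$ by $s^i$. If $Y(t)$ solves the truncated system, so does $\delta_sY(st)$. Fix a function $\rho$, smooth and positive away from $0$, with $\rho(\delta_sY)=|s|\rho(Y)$. In the time $\int\rho\,dt$, the truncated system induces a flow on the compact manifold $\Sigma=\{\rho=1\}$. The points of $\Sigma$ on the positive and negative $x$-axis are called the north and south poles.

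\medskip
(i) \emph{Coordinates.} Where $x\neq0$, put
\[
 \sigma=\mathrm{sign}\,x,\quad\varphi=w/x,\quad\xi=y/|x|,\quad\zeta_i=\eta_i/x^i,\quad g=\varphi^2+|\zeta_1|^2,\quad\mu=|x|^{1/(2q+1)} .
\]
A prime denotes $d/d\tau$, where $d\tau=x\,dt$. Thus $\tau$ runs backwards when $x<0$. System \eqref{fast} becomes
\begin{equation}\label{chart}
\begin{aligned}
 (\log|x|)'&=g-\sigma\xi_2, & \varphi'&=|\xi|^2-\varphi-g\varphi,\\
 \xi'&=J\xi-(\varphi+g)\xi+\mu^{2q+1}e_q,\quad & \zeta_i'&=\zeta_{i+1}-\alpha_i\zeta_1-i(g-\sigma\xi_2)\zeta_i .
\end{aligned}
\end{equation}
For the truncated system, $\mu$ is replaced by $0$.

In terms of $\pi=\pi_\zeta$, the shift $\zeta_i\mapsto\zeta_{i+1}$ is $\pi\mapsto-\partial_s\pi$, and $\zeta_i\mapsto i\zeta_i$ is $\pi\mapsto\partial_s(s\pi)$. Integration by parts in \eqref{star} gives
\[
 \langle\pi,-\partial_s\pi\rangle_*=\tfrac12|\zeta_1|^2-\tfrac12\|\zeta\|_*^2,\qquad
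 \langle\pi,\partial_s(s\pi)\rangle_*=\tfrac12\int_0^\infty e^{-s}(1+s)|\pi|^2ds\ge0 .
\]
The terms $-\alpha_i\zeta_1$ contribute $-|\zeta_1|^2$ to $\langle\zeta,\zeta'\rangle_*$. As $g\ge0$, it follows that
\begin{equation}\label{zeta}
 \|\zeta\|_*'\le\big(-\tfrac12+C|\xi_2|\big)\|\zeta\|_* .
\end{equation}

\medskip
(ii) \emph{A trapping cone.} Take $V,H,R$ from Lemma~\ref{lHom}, and put $\psi=\varphi-\xi_1^2$ and $D=|\psi|+\|\zeta\|_*$. Suppose that $R$ and $D$ are small. Then $\xi_i=O(R^{2i-1})$ and $g=O(R^4+D^2)$, and
\begin{align*}
 \xi'&=f(\xi,\mu)-(\psi+g)\xi,\\
 \psi'&=-\psi+(|\xi|^2-\xi_1^2)-g\varphi-2\xi_1\big(\xi_2-(\varphi+g)\xi_1\big)=-\psi+O(R^4+R^2D+D^2).
\end{align*}
By homogeneity $\xi\cdot\nabla V=O(V)$. Using \eqref{zeta}, and right derivatives for $D$, one obtains
\begin{equation}\label{local}
 D'\le-\tfrac14D+CR^4,\qquad V'\le-cV^3+CV(D+R^4)\quad\text{if }V\ge\mu,\ V>0 .
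\end{equation}
Define the cones $\mathcal C_\pm=\{\pm x>0,\ V\le a,\ D\le a^3\}$. They contain the poles in their interiors, and on them $\rho$ is comparable to $|x|$. Let $a>0$ be small and $\mu\le a$. By \eqref{local}, $V'<0$ on the face $V=a$, and $D'<0$ on the face $D=a^3$. So a solution cannot leave $\mathcal C_+$ while $\mu\le a$. For the truncated system this holds for every small $a$, and hence the north pole is stable on $\Sigma$.

\medskip
(iii) \emph{Decay inside both cones.} For the full system, $\mu'/\mu=O(R^3+D^2)$. By homogeneity, $\xi\cdot\nabla_\xi H$ and $\mu\,\partial_\mu H$ are $O(R)$. Lemma~\ref{lHom} gives
\[
 H'\le\xi_2-cR^3+C(RD+R^4).
\]
Add the first inequality of \eqref{local}, and use $g=O(R^4+D^2)$. For a small $a$, fixed from now on, this shows that
\[
 (H+D)'\le\xi_2-g-c\mu^3\qquad\text{in }\mathcal C_\pm\text{, when }\mu\le a .
\]
Put $\beta=1+3/(2q+1)$. By \eqref{chart}, for almost every $t$,
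\[
 \frac d{dt}\log|x|=|x|(\sigma g-\xi_2)\le|x|(g-\xi_2)\le-\sigma\frac d{dt}(H+D)-c|x|^\beta .
\]
The function $H+D$ is bounded there. So, if a solution stays in one cone on $[t_1,t_2]$ with $\mu\le a$, then
\begin{equation}\label{decay}
 \log\frac{|x(t_2)|}{|x(t_1)|}\le C-c\int_{t_1}^{t_2}|x|^\beta dt .
\end{equation}
If $|x(t_1)|$ is small enough, \eqref{decay} itself keeps $\mu<a$ for as long as the solution stays in the cone.

\medskip
(iv) \emph{The truncated flow on $\Sigma$.} It will be shown that every orbit, except the south pole, tends to the north pole.

Suppose first that $x>0$, and let $E=\varphi^2+|\xi|^2$. The vector $\xi(\tau)$ is a positive multiple of $e^{\tau J}\xi(0)$. Let $\vartheta(\tau)=\frac d{d\tau}\log|e^{\tau J}\xi(0)|$, or $\vartheta=0$ if $\xi(0)=0$. Then $|\vartheta|\le1$, and $\vartheta\to0$ because $J$ is nilpotent. From \eqref{chart},
\[
 E'=2\vartheta|\xi|^2-2\varphi^2-2gE .
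\]
Together with \eqref{zeta}, this shows that the solution exists for all $\tau\ge0$. Put $\Psi=\varphi/\sqrt{1+E}\in(-1,1)$. Direct computation gives
\[
 (\log(1+E))'=\frac{2\vartheta|\xi|^2-2E|\zeta_1|^2}{1+E}-2\varphi^2,\qquad
 \Psi'=\frac{|\xi|^2}{\sqrt{1+E}}-\Psi\Big(1+\frac{|\zeta_1|^2+\vartheta|\xi|^2}{1+E}\Big).
\]
Fix $\kappa\in(0,1)$ and let $W=\log(1+E)-\kappa\Psi$. Where $E\ge\kappa$, the terms in $|\zeta_1|^2$ contribute a nonpositive amount to $W'$. There,
\[
 W'\le3|\vartheta|-2\varphi^2+\kappa|\varphi|-\frac{\kappa|\xi|^2}{\sqrt{1+E}}
 \le3|\vartheta|+\frac{\kappa^2}4-\frac{\kappa E}{\sqrt{1+E}}\le3|\vartheta|-\frac{\kappa^2}3 .
\]
Since $W\ge2\kappa$ implies $E\ge\kappa$, eventually $W\le2\kappa$, and so $\log(1+E)\le3\kappa$. As $\kappa$ is arbitrary, $E\to0$. Then $\zeta\to0$ by \eqref{zeta}, and the orbit tends to the north pole.

An orbit starting with $x=0$ keeps $x\ge0$. If $x$ vanished on an interval, \eqref{fast} would give $w=0$ and $\eta_1=0$ there, and then $y=0$ and $\eta=0$, which is impossible on $\Sigma$. So the orbit enters $x>0$.

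The stable north pole thus attracts the compact set $\Sigma\cap\{x\ge0\}$, necessarily uniformly. It is therefore the only point whose whole backward orbit lies in this set. The map $\delta_{-1}$ reverses time and the sign of $x$. Hence the south pole is the only point whose whole forward orbit lies in $\{x\le0\}$. This proves the claim.

\medskip
(v) \emph{Conclusion.} By (iv), the truncated system carries each point of the compact set $\Sigma\setminus\mathrm{int}\,\mathcal C_-$ into $\mathrm{int}\,\mathcal C_+$ in finite time. Let $Y$ solve \eqref{fast}, with $Y(t_1)\notin\mathrm{int}\,\mathcal C_-$ and $\rho_1=\rho(Y(t_1))>0$. Then $\delta_{1/\rho_1}Y(t_1+t/\rho_1)$ solves \eqref{fast} with $x^3e_q$ replaced by $\rho_1x^3e_q$. Continuous dependence and a finite covering show that, for small $\rho_1$, the solution $Y$ reaches $\mathcal C_+$ within time $C/\rho_1$, with $\rho\le C\rho_1$ on the way.

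A solution with small $\rho_0=\rho(Y(0))>0$ therefore has at most three phases: a stay in $\mathcal C_-$, possibly forever, the passage just described, and a permanent stay in $\mathcal C_+$. Estimate \eqref{decay} applies to the first and the last. It follows that $\rho\le C\rho_0$ for all $t\ge0$, which proves stability.

If $\rho\ge\rho_0/2$ on $[0,t]$, then each phase occupies a time at most $C\rho_0^{-\beta}$ of this interval, since $\beta>1$. So $\rho$ reaches $\rho_0/2$ within time $C\rho_0^{-\beta}$. By iteration it reaches $2^{-j}\rho_0$ within time $C(2^{-j}\rho_0)^{-\beta}$, and stays below $C2^{-j}\rho_0$ afterwards. Hence
\[
 |Y(t)|\le C\rho(Y(t))\le C\rho_0(1+\rho_0^\beta t)^{-1/\beta}\le C(1+t)^{-1/\beta},\qquad\frac1\beta=\frac{2q+1}{2q+4}.
\]
This completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{AC} A.~A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. \emph{Ann. Inst. H. Poincar\'e C}, 26, 2009.
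\bibitem{BB} S.~P. Bhat and D.~S. Bernstein. Geometric homogeneity with applications to finite-time stability. \emph{Math. Control Signals Systems}, 17, 2005.
\bibitem{Bro} R.~W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{Carr} J. Carr. \emph{Applications of Centre Manifold Theory}. Springer, 1981.
\bibitem{CJ} B. Christopherson and F. Jafari. Brockett openness profiles and gain-limited feedback stabilization. arXiv:2602.17847, 2026.
\bibitem{Cor} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5, 1992.
\bibitem{GHO} J.-P. Gauthier, H. Hammouri and S. Othman. A simple observer for nonlinear systems: applications to bioreactors. \emph{IEEE Trans. Automat. Control}, 37, 1992.
\bibitem{GHZ} V. Grushkovskaya, M. Hrani\v{c}kov\'a and A. Zuyev. Hyperexponential stabilization of nonholonomic systems by oscillating controls. arXiv:2611.15324, 2026.
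\bibitem{Horn} A. Horn. On the eigenvalues of a matrix with prescribed singular values. \emph{Proc. Amer. Math. Soc.}, 5, 1954.
\bibitem{JHL} Y. Jiang, W.~W. Hager and J. Li. The geometric mean decomposition. \emph{Linear Algebra Appl.}, 396, 2005.
\bibitem{MM93} R.~T. M'Closkey and R.~M. Murray. Convergence rates for nonholonomic systems in power form. In \emph{Proc. American Control Conference}, 1993.
\bibitem{MM97} R.~T. M'Closkey and R.~M. Murray. Exponential stabilization of driftless nonlinear control systems using homogeneous feedback. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{Mit} J. Mitchell. On Carnot--Carath\'eodory metrics. \emph{J. Differential Geom.}, 21, 1985.
\bibitem{MS99} P. Morin and C. Samson. Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics. \emph{ESAIM Control Optim. Calc. Var.}, 4, 1999.
\bibitem{MS03} P. Morin and C. Samson. Practical stabilization of driftless systems on Lie groups: the transverse function approach. \emph{IEEE Trans. Automat. Control}, 48, 2003.
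\bibitem{PR} P.~S. Pereira da Silva and P. Rouchon. On encoded quantum gate generation by iterative Lyapunov-based methods. arXiv:2409.01153, 2024.
\bibitem{Pom} J.-B. Pomet. Explicit design of time-varying stabilizing control laws for a class of controllable systems without drift. \emph{Systems Control Lett.}, 18, 1992.
\bibitem{PJ} L. Praly and Z.-P. Jiang. Linear output feedback with dynamic high gain for nonlinear systems. \emph{Systems Control Lett.}, 53, 2004.
\bibitem{Ros} L. Rosier. Homogeneous Lyapunov function for homogeneous continuous vector field. \emph{Systems Control Lett.}, 19, 1992.
\bibitem{SPR} H.~B. Silveira, P.~S. Pereira da Silva and P. Rouchon. Quantum gate generation by $T$-sampling stabilization. arXiv:1308.1504, 2013.
\bibitem{Zuy} A. Zuyev. Exponential stabilization of nonholonomic systems by means of oscillating controls. \emph{SIAM J. Control Optim.}, 54, 2016.
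\end{thebibliography}

\end{document}
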